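# Lower bounds for relaxation and penalty approaches to convex binary MINLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation and penalty approaches replace $p$ binary variables by nearly binary ones. For smooth convex objectives on the unit cube, we count the evaluations needed to find a nearly binary point that is no worse than the binary optimum. Let $\delta\in(0,\frac12)$ be the tolerance and $\theta=1-2\delta$. If the tolerance is imposed on one of the usual concave penalty terms, the number is $(2\delta^\delta(1-\delta)^{1-\delta})^p$ up to a polynomial factor, so the exponent has order $\theta^2p$. If it is imposed on every variable, as in the relaxation approach, we prove a lower bound with exponent $\theta^{3/2}p/8$. Both lower bounds come from Cramér transforms, and we show that no Cramér transform improves the second exponent by more than a factor $O(1+\ln(1/\theta))$. Whether some method attains this exponent remains open.

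**Keywords.** mixed-integer nonlinear programs, complementarity constraints, oracle complexity, Cramér transform

**AMS Subject Classification.** 90C11, 90C33, 90C60

## 1 Introduction

We study binary programs

$$f^*=\min\{f(x)\,:\,x\in\{0,1\}^p\},\tag{1}$$

where $f:\mathbb R^p\to\mathbb R$ is convex and infinitely differentiable. These are MINLPs without continuous variables or further constraints, so lower bounds for (1) also hold for every larger class.

The binary condition can be written as a complementarity constraint [12]. Herty and Steffensen [9] relax or penalize this constraint. For (1) their subproblems are

$$NLP(\mu)\qquad \min f(x)\quad\text{s.t.}\quad x\in[0,1]^p,\quad \psi(x_i)\le\mu\quad(i=1,\dots,p),$$

$$P(\rho)\qquad \min f(x)+\rho\,\Psi(x)\quad\text{s.t.}\quad x\in[0,1]^p,$$

where $\Psi(x)=\sum_i\psi(x_i)$. The minimum function, the product and the Fischer–Burmeister function give

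$$\psi(t)=\min(t,1-t),\qquad \psi(t)=t(1-t),\qquad \psi(t)=1-\sqrt{t^2+(1-t)^2}.\tag{2}$$

They prove that accumulation points of global solutions of $NLP(\mu)$, as $\mu\to0$, solve the MINLP, and they analyse limits of stationary points for both approaches. We ask how far these results can be strengthened by a bound on the effort for one subproblem.

Write $\mu=\psi(\delta)$ with $0<\delta<\frac12$, put $\theta=1-2\delta$, and let

$$Z_R=([0,\delta]\cup[1-\delta,1])^p,\qquad Z_P=\{x\in[0,1]^p:\Psi(x)\le\mu p\}.$$

Thus $Z_R\subseteq Z_P$, and $\theta$ is the length of the interval that $NLP(\mu)$ excludes. A global solution of $NLP(\mu)$ is a point of $Z_R$ with $f(x)\le f^*$. A global solution of $P(\rho)$ is such a point of $Z_P$ once $\rho\mu p> f^*-\min_{[0,1]^p}f$. We ask a method only for this property, and not for optimality in the subproblem.

**Definition 1.1.** An *evaluation* at $x\in\mathbb R^p$ returns $f(x)$ and all derivatives of $f$ at $x$. Let $Z$ be compact with $\{0,1\}^p\subseteq Z\subseteq[0,1]^p$. Then $N(Z)$ is the least number of evaluations with which some randomized method finds, for every $f$ and with probability at least $\frac12$, a point $x\in Z$ with $f(x)\le f^*$. Other computations are not counted.

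For exactly integral solutions, the oracle complexity of mixed-integer convex optimization grows like $2^p$; see Basu and Oertel [4] and Basu, Jiang, Kerger and Molinaro [3]. The closest work on nearly binary solutions is by Brakensiek and Guruswami [5]. Given linear inequalities with a binary solution, their randomized algorithm finds a solution in $Z_R$ in time $(1+\theta)^p$ times a polynomial, for fixed $\theta$.

We prove that, with $b=2\delta^\delta(1-\delta)^{1-\delta}$ and for each function in (2),

$$\tfrac1{15}\,b^p-1\le N(Z_P)\le(p+1)^4\,b^p,\qquad N(Z_R)\ge\tfrac1{17}\exp\!\big(\theta^{3/2}p/8\big)-1 .$$

Since $\ln b\sim\theta^2/2$ as $\theta\to0$, the exponents of the two tasks have different orders. Section 2 treats the relaxation. There we also determine, up to a logarithmic factor, the extremal quantity behind the lower bound, which gives a solvability criterion for linear inequalities over $Z_R$. Section 3 treats the penalty, and Section 4 compares the two.

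We write $H(t)=-t\ln t-(1-t)\ln(1-t)$, and $D(\pi\|\nu)$ for relative entropy. For a distribution $\nu$ of $Y\in\{0,1\}^p$, let $\Lambda(u)=\ln E_\nu e^{u^TY}$. The *Cramér transform* of $\nu$ is

$$I_\nu(x)=\sup_u\{u^Tx-\Lambda(u)\}=\min\{D(\pi\|\nu):E_\pi Y=x\}.\tag{3}$$

The second equality is the convex dual of the Gibbs principle

$$\ln E_\nu e^g=\max_\pi\{E_\pi g-D(\pi\|\nu)\}.\tag{4}$$

We also use three standard facts [6]: $D$ is convex; $D(\pi\|\nu)\ge2(\pi(A)-\nu(A))^2$ for every event $A$ (Pinsker); and $D(\pi\|\bigotimes_j\nu_j)\ge\sum_jD(\pi_j\|\nu_j)$ for the marginals $\pi_j$ of $\pi$ (superadditivity). For $0<k<n$ we have [6, 10]

$$\frac{e^{nH(k/n)}}{n+1}\le\binom nk\le\sqrt{\frac{n}{2\pi k(n-k)}}\;e^{nH(k/n)}.\tag{5}$$

Lemma A.1 in the appendix shows that every $\nu$ gives the lower bound

$$N(Z)\ge\tfrac1{15}\exp\Big(\min_{x\in Z}I_\nu(x)\Big)-1.\tag{6}$$

## 2 The relaxation approach

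The best exponent that (6) can give for the relaxation is

$$R_p(\theta)=\sup_\nu\ \min_{x\in Z_R}I_\nu(x),$$

where $\nu$ ranges over all distributions on $\{0,1\}^p$. This quantity also says when Chernoff bounds for single inequalities force a common solution in $Z_R$.

**Lemma 2.1.** *We have $B\ge R_p(\theta)$ if and only if the following holds. For every random vector $Y\in\{0,1\}^p$ and every family of affine functions $l$ with $Ee^{l(Y)}\le e^{-B}$, the inequalities $l(x)\le0$ have a common solution in $Z_R$.*

*Proof.* For $l(x)=u^Tx+c$ the hypothesis reads $c\le-\Lambda(u)-B$. By (3), the family of all such $l$ has the solution set $\{x:I_\nu(x)\le B\}$. Since $I_\nu$ is lower semicontinuous, this set meets $Z_R$ exactly when $\min_{Z_R}I_\nu\le B$. □

### 2.1 A lower bound

For the uniform distribution it costs about $\theta^2/2$ per variable to leave the excluded interval. We obtain more from blocks of ordered variables whose means are $\theta/2$ apart. To leave the interval, one must either move a whole block or open a gap inside it.

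Let $L=\lfloor\theta^{-1/2}\rfloor\ge1$. Let $K\in\{0,\dots,L\}$ take each of the values $1,\dots,L-1$ with probability $\theta/2$, and each of $0$ and $L$ with probability $\frac12-(L-1)\theta/4>0$. Let $\nu_L$ be the distribution of $Y\in\{0,1\}^L$, where $Y_i=1$ if and only if $i\le K$.

**Lemma 2.2.** *Every $x\in([0,\delta]\cup[1-\delta,1])^L$ satisfies $I_{\nu_L}(x)\ge\theta/8$.*

*Proof.* Let $\pi$ have mean $x$ and $D(\pi\|\nu_L)<\infty$. Then $\pi$ can be regarded as a distribution of $K$, and $x_i=\pi(K\ge i)$.

If $x_1\le\delta$, then $\pi(K=0)\ge(1+\theta)/2$. Hence $\pi(K=0)-\nu_L(K=0)\ge(L+1)\theta/4$, and Pinsker's inequality gives

$$D(\pi\|\nu_L)\ge(L+1)^2\theta^2/8\ge\theta/8.$$

If $x_L\ge1-\delta$, the same argument applies to the event $K=L$.

Otherwise $x_1\ge1-\delta$ and $x_L\le\delta$. Then there is $j\in\{1,\dots,L-1\}$ with $x_j\ge1-\delta$ and $x_{j+1}\le\delta$, so $\pi(K=j)\ge\theta$. Applying (4) with $g=\ln2\cdot\mathbf 1_{\{K=j\}}$ yields

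$$D(\pi\|\nu_L)\ge\theta\ln2-\ln(1+\theta/2)\ge(\ln2-\tfrac12)\theta\ge\theta/8.\qquad\square$$

**Theorem 2.1.** *For all $p\ge1$ and $\theta\in(0,1)$,*

$$R_p(\theta)\ge\frac{\theta^{3/2}p-1}{8}\qquad\text{and}\qquad N(Z_R)\ge\frac1{17}\exp\Big(\frac{\theta^{3/2}p}{8}\Big)-1.$$

*Proof.* Let $\nu$ consist of $\lfloor p/L\rfloor\ge\sqrt\theta\,p-1$ independent copies of $\nu_L$, with the remaining coordinates equal to zero. By superadditivity and Lemma 2.2, each block contributes at least $\theta/8$ to $I_\nu(x)$ for $x\in Z_R$. This proves the first bound. The second follows from (6) and $15e^{1/8}<17$. □

*Remark 2.1.* The bound does not depend on satisfying every constraint of $NLP(\mu)$. If up to $\sqrt\theta\,p/2$ variables may lie in $(\delta,1-\delta)$, at least $\sqrt\theta\,p/2-1$ blocks are unaffected. The same proof then gives the exponent $\theta^{3/2}p/16$.

### 2.2 Sharpness of the power 3/2 for $R_p$

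We now show that no distribution does much better, however its coordinates depend on each other. Moving one mean out of the excluded interval may move others into it. We therefore minimize a potential, in the spirit of Bang's proof of the plank theorem [2]. Its coordinate terms are concave, so a splitting that repairs one coordinate does no harm on average to the terms of the others.

**Lemma 2.3.** *Let $S_1,\dots,S_p$ be random variables on a finite probability space $(\Omega,\sigma)$ with $|S_i|\ge1$. Then there is a distribution $\pi$ on $\Omega$ with*

$$|E_\pi S_i|\ge\tfrac12\quad(i=1,\dots,p)\qquad\text{and}\qquad D(\pi\|\sigma)\le8\sum_{i=1}^pE_\sigma|S_i|^{-1}.$$

*Proof.* We may assume that $\sigma$ has full support. For a distribution $\pi$ define

$$d_i(\pi)=2E_\pi|S_i|-|E_\pi S_i|,\qquad \Gamma_i(\pi)=E_\pi|S_i|^{-1}-\frac1{d_i(\pi)}.$$

The function $d_i$ is positive and concave. Hence $1/d_i$ is convex and $\Gamma_i$ is concave. Since $d_i(\pi)\ge E_\pi|S_i|$, Jensen's inequality gives $\Gamma_i\ge0$.

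Let $\pi$ minimize the continuous function

$$G(\pi)=D(\pi\|\sigma)+8\sum_i\Gamma_i(\pi).$$

Then $D(\pi\|\sigma)\le G(\pi)\le G(\sigma)\le8\sum_iE_\sigma|S_i|^{-1}$.

Suppose that $m=E_\pi S_i$ satisfies $|m|<\frac12$ for some $i$. Put $a=E_\pi|S_i|\ge1$ and $h=\operatorname{sign}(S_i)/a$, and define

$$w_\pm=E_\pi\frac{1\pm h}2,\qquad \pi_\pm=\frac{1\pm h}{2w_\pm}\,\pi .$$

Both weights are positive, because $S_i$ takes both signs under $\pi$. Moreover $\pi=w_+\pi_++w_-\pi_-$. Using $\ln(1+t)\le t$ and $\sum_\pm w_\pm\ln(2w_\pm)\ge0$, we get

$$\begin{aligned}\sum_\pm w_\pm D(\pi_\pm\|\sigma)-D(\pi\|\sigma)&=E_\pi\sum_\pm\frac{1\pm h}{2}\ln(1\pm h)-\sum_\pm w_\pm\ln(2w_\pm)\\&\le E_\pi h^2=\frac1{a^2}.\end{aligned}\tag{7}$$

Next, $E_\pi[hS_i]=1$, so $w_\pm E_{\pi_\pm}S_i=(m\pm1)/2$. It follows that $\sum_\pm w_\pm d_i(\pi_\pm)=2a-1$. The first term of $\Gamma_i$ is linear, so Jensen's inequality gives

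$$\Gamma_i(\pi)-\sum_\pm w_\pm\Gamma_i(\pi_\pm)\ge\frac1{2a-1}-\frac1{2a-|m|}\ge\frac{1-|m|}{4a^2}>\frac1{8a^2}.\tag{8}$$

For $j\ne i$ we have $\sum_\pm w_\pm\Gamma_j(\pi_\pm)\le\Gamma_j(\pi)$ by concavity. Together with (7) and (8) this gives $\sum_\pm w_\pm G(\pi_\pm)<G(\pi)$, which contradicts the choice of $\pi$. □

We apply the lemma to sums of an odd number of signs. Such a sum never vanishes, a fact that also underlies the majority polymorphisms in [1]. We need in addition that it is rarely small.

**Lemma 2.4.** *Let $r$ be odd, and let $S$ be a sum of $r$ independent, identically distributed variables with values $\pm1$. Then $E|S|^{-1}\le(4+\ln r)/\sqrt r$.*

*Proof.* Let $q$ be the probability of $+1$. Let $s$ be odd with $|s|\le r/2$, and put $k=(r+s)/2$. Then $k(r-k)\ge3r^2/16$ and $q^k(1-q)^{r-k}\le e^{-rH(k/r)}$. By (5),

$$P(S=s)\le\sqrt{8/(3\pi r)}\le r^{-1/2}.$$

The sum of $1/s$ over the odd $s\in[1,r]$ is at most $1+\frac12\ln r$. So the values with $|s|\le r/2$ contribute at most $(2+\ln r)/\sqrt r$. The other values contribute at most $2/r$. □

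**Theorem 2.2.** *For all $p\ge1$ and $\theta\in(0,1)$,*

$$\frac{\theta^{3/2}p-1}{8}\ \le\ R_p(\theta)\ \le\ 120\,\theta^{3/2}\Big(4+\ln\frac1\theta\Big)\,p .$$

*Proof.* The lower bound is Theorem 2.1. For the upper bound fix $\nu$. If $\theta>\frac12$, a most likely binary point $x$ has $I_\nu(x)\le p\ln2$, which suffices.

Otherwise let $r$ be the largest odd integer with $r\le1/(2\theta)$. Then $3r\ge r+2>1/(2\theta)$, so $r>1/(6\theta)$. Let $Y^1,\dots,Y^r$ be independent with distribution $\nu$, and put $S_i=\sum_{j=1}^r(2Y^j_i-1)$. Each $S_i$ is an odd integer. Lemmas 2.3 and 2.4 give a distribution $\pi$ of $(Y^1,\dots,Y^r)$ with

$$|E_\pi S_i|\ge\tfrac12\quad\text{for all }i,\qquad D(\pi\|\nu^{\otimes r})\le8p\,(4+\ln r)\,r^{-1/2}.$$

Let $\bar\pi$ be the average of the $r$ marginals of $\pi$, and let $x$ be its mean. Then $|2x_i-1|=|E_\pi S_i|/r\ge\theta$ for all $i$, that is, $x\in Z_R$. By convexity and superadditivity,

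$$I_\nu(x)\le D(\bar\pi\|\nu)\le\frac1rD(\pi\|\nu^{\otimes r})\le8p\,(4+\ln r)\,r^{-3/2}.$$

The claim follows from $8\cdot6^{3/2}<120$. □

*Remark 2.2.* Theorem 2.2 determines the threshold in Lemma 2.1 up to a factor $O(1+\ln(1/\theta))$ whenever $\theta^{3/2}p\ge2$. It also shows that (6) cannot give a smaller power of $\theta$ than $3/2$. It is not an upper bound on $N(Z_R)$: Lemma 2.1 assumes small exponential moments, which is stronger than small violation probabilities.

## 3 The penalty approach

For $Z_P$ we determine the exponent exactly, for the following class of penalty terms.

**Assumptions 3.1.**

1. $\psi:[0,1]\to\mathbb R$ is continuous and concave, with $\psi(0)=0$ and $\psi(t)=\psi(1-t)$.
2. On $(0,\frac12)$, $\psi$ is differentiable with $\psi'>0$, and $H'/\psi'$ is nonincreasing.

*Remark 3.1.* The functions in (2) satisfy these assumptions. The first is clear. For the second put $s=1-2t$, so that $H'(t)=2\operatorname{artanh}s$. The three quotients $H'/\psi'$ are

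$$2\operatorname{artanh}s,\qquad\frac{2\operatorname{artanh}s}{s},\qquad\frac{2\operatorname{artanh}s}{s}\sqrt{\frac{1+s^2}2}.$$

Each increases with $s$ and hence decreases with $t$.

Recall that $b=2\delta^\delta(1-\delta)^{1-\delta}=2e^{-H(\delta)}$.

### 3.1 A lower bound

Here the uniform distribution suffices. Its Cramér transform was used by Dyer, Füredi and McDiarmid [8] to estimate the number of cube vertices in a halfspace.

**Theorem 3.1.** *Under Assumptions 3.1, $N(Z_P)\ge\frac1{15}b^p-1$ for all $p\ge1$ and $\delta\in(0,\frac12)$.*

*Proof.* For uniform $\nu$ we have $I_\nu(x)=p\ln2-\sum_iH(x_i)$ on $[0,1]^p$. Let $\lambda=H'(\delta)/\psi'(\delta)>0$. The derivative of $H-\lambda\psi$ is nonnegative on $(0,\delta)$ and nonpositive on $(\delta,\frac12)$. By symmetry, $\delta$ maximizes $H-\lambda\psi$ on $[0,1]$. Hence every $x\in Z_P$ satisfies

$$\sum_iH(x_i)\le pH(\delta)+\lambda(\Psi(x)-\mu p)\le pH(\delta).$$

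Thus $I_\nu\ge p\ln b$ on $Z_P$, and (6) applies. □

### 3.2 A matching method

The method combines centerpoint cuts [4] with the idea of covering the cube by Hamming balls [7]. We use the centerpoint theorem [11]: for every finite nonempty $T\subset\mathbb R^p$ there is $x\in\operatorname{conv}T$ such that each closed halfspace containing $x$ contains at least $|T|/(p+1)$ points of $T$.

**Theorem 3.2.** *Under Assumptions 3.1, $N(Z_P)\le(p+1)^4b^p$ for all $p\ge1$ and $\delta\in(0,\frac12)$. The bound is achieved by a deterministic method that uses only values and gradients.*

*Proof.* Let $k=\lfloor\delta p\rfloor$ and $V=\sum_{j\le k}\binom pj$. Start with $T=\{0,1\}^p$, and repeat the following steps until $T$ is empty.

1. Choose $z\in\{0,1\}^p$ such that $T_z=\{y\in T:\|y-z\|_1\le k\}$ is largest.
2. Evaluate $f$ at a centerpoint $x$ of $T_z$.
3. Delete from $T$ all $y$ with $\nabla f(x)^T(y-x)\ge0$.

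Return the evaluated point with the least value of $f$.

Each evaluated point satisfies $\|x-z\|_1\le\delta p$. By symmetry, concavity and monotonicity of $\psi$ on $[0,\frac12]$,

$$\Psi(x)=\sum_i\psi(|x_i-z_i|)\le p\,\psi(\|x-z\|_1/p)\le\mu p,$$

so $x\in Z_P$. By convexity, every $y$ deleted in step 3 has $f(y)\ge f(x)$. All binary points are eventually deleted, so the returned value is at most $f^*$.

It remains to count the iterations. Averaging over $z$ gives $|T_z|\ge2^{-p}V|T|$. Each iteration therefore deletes at least the fraction $q=2^{-p}V/(p+1)$ of $T$. Since $2^pe^{-p}<1$, the number of iterations is at most

$$\lceil p/q\rceil\le(p+1)^2\,2^p/V.$$

If $k+1\le p/2$, then (5) gives $V\ge\frac1p\binom p{k+1}\ge e^{pH(\delta)}/(p+1)^2$. Otherwise $V\ge2^{p-1}$, and the same lower bound on $V$ holds. This proves the claim. □

## 4 Comparison of the two approaches

The exponent for the penalty approach has the expansion

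$$\ln b=\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)}.$$

The coefficients sum to $\ln2$. Hence $\ln b\le\theta^2\ln2$ and $\ln b\le\theta^2/2+\theta^4/5$. The last expression is less than $\theta^{3/2}/8$ for $\theta\le0.06$. Theorems 2.1 and 3.2 now give the following.

**Corollary 4.1.** *Let Assumptions 3.1 hold.*

1. *For fixed $\theta\in(0,0.06]$, the ratio $N(Z_R)/N(Z_P)$ grows exponentially in $p$.*
2. *For $\theta=p^{-1/2}$ and $p\ge2$ we have $N(Z_P)\le2(p+1)^4$, whereas $N(Z_R)\ge\frac1{17}\exp(p^{1/4}/8)-1$.*

Blocks of two variables already separate the approaches at a moderate tolerance.

**Example 4.1.** Let $\delta=\frac13$, and give $(0,0),(1,0),(1,1)$ the probabilities $\frac37,\frac17,\frac37$. As in Lemma 2.2, a distribution on these points whose means avoid $(\frac13,\frac23)$ puts mass at least $\frac23$ on an outer point or at least $\frac13$ on the middle one. Apply (4) with $g$ equal to $\ln\frac83$, respectively $\ln3$, at that point and zero elsewhere. In both cases the relative entropy is at least $\frac13\ln\frac{343}{243}$. For even $p$, independent blocks therefore give

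$$N(Z_R)\ge\tfrac1{15}\big(\tfrac{1029}{729}\big)^{p/6}-1,\qquad\text{while}\qquad N(Z_P)\le(p+1)^4\big(\tfrac{1024}{729}\big)^{p/6}.$$

The computations in [9] start from the Fischer–Burmeister function with $\mu=0.1$. This corresponds to $\delta\approx0.106$ and $b\approx1.425$. Since $Z_R\subseteq Z_P$, Theorem 3.1 applies to both tasks at this value. The penalty approach was the faster one in those computations. Our bounds order the approaches in the same way, although they concern a worst-case global guarantee rather than the behaviour of a local solver.

## 5 Summary

For any fixed tolerance, neither approach can guarantee a value of at most $f^*$ with subexponentially many evaluations, even for smooth convex objectives with only bound constraints. For the penalty terms in (2), the optimal base is exactly $2\delta^\delta(1-\delta)^{1-\delta}$. For the relaxation the exponent is at least $\theta^{3/2}p/8$, and the power $3/2$ is optimal among bounds from Cramér transforms. We have not determined the exponent of $N(Z_R)$ itself.

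## Appendix

It remains to prove (6). We lower a smoothed Cramér transform at a hidden binary point, in such a way that a single evaluation is unlikely to notice the change.

**Lemma A.1.** *For every set $Z$ as in Definition 1.1 and every distribution $\nu$ on $\{0,1\}^p$,*

$$N(Z)\ge\tfrac1{15}\exp\Big(\min_ZI_\nu\Big)-1.$$

*Proof.* The claim is trivial if $\min_ZI_\nu\le1$. Otherwise fix $\tau$ with $1\le\tau<\min_ZI_\nu$. Put $g(u,x)=u^Tx-\Lambda(u)$, and for $\eta>0$ let

$$F(x)=\max_u\{g(u,x)-\eta\|u\|_2^2\}.$$

The function $F$ is finite and convex, and it increases pointwise to $I_\nu$ as $\eta\downarrow0$. The open sets $\{F>\tau\}$ therefore increase and cover $Z$. By compactness we can fix $\eta$ such that $F>\tau$ on $Z$.

The maximizer $u(x)$ is unique and satisfies $x=\nabla\Lambda(u)+2\eta u$. Since $\nabla\Lambda$ is monotone, $u(\cdot)$ is Lipschitz with constant $1/(2\eta)$. For $a\in\{0,1\}^p$ the function $g(\cdot,a)$ is Lipschitz with constant $\sqrt p$, because $\nabla\Lambda$ takes values in $[0,1]^p$. Define

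$$F_a(x)=\sup\{g(u,x)-\eta\|u\|_2^2\ :\ g(u,a)\le\tau-1\}.$$

The choice $u=0$ is admissible, so $0\le F_a\le F$. Thus $F_a$ is finite, convex and continuous, and $F_a(a)\le\tau-1$.

Let $f$ and $f_a$ be the convolutions of $F$ and $F_a$ with one smooth, even probability density supported in the ball of radius $\varepsilon$ around the origin. These functions are convex and infinitely differentiable, and $f\ge F$ by Jensen's inequality. Choose $\varepsilon\le\eta/\sqrt p$ so small that $f_a(a)\le\tau$ for all binary $a$.

Say that $x$ *exposes* $a$ if $g(u(x),a)>\tau-2$. Since $E_\nu e^{g(u,Y)}=1$ for every $u$, Markov's inequality shows that a fixed $x$ exposes a set of $\nu$-measure at most $e^{2-\tau}$. If $x$ does not expose $a$, the Lipschitz bounds give $g(u(x'),a)\le\tau-1$ whenever $\|x'-x\|_2\le2\varepsilon$. Then $F_a=F$ on this ball, and hence $f_a=f$ on the ball of radius $\varepsilon$ around $x$.

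Consider a method that uses at most $N$ evaluations, and fix its random choices. Run it on $f$, and list its evaluation points together with its output $\bar x$. If none of these at most $N+1$ points exposes $a$, the run on $f_a$ is identical. That run fails, because either $\bar x\notin Z$ or

$$f_a(\bar x)=f(\bar x)>\tau\ge f_a(a).$$

Averaged over $a\sim\nu$ and the random choices, the success probability is thus at most $(N+1)e^{2-\tau}$. A method as in Definition 1.1 must therefore have $N+1\ge e^\tau/(2e^2)\ge e^\tau/15$. Letting $\tau\uparrow\min_ZI_\nu$ completes the proof. □
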